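\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ip}{I_{\rm pred}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Predictive information across a gap\\ in the critical Ising model above four dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Keywords:} phase transitions $\cdot$ information theory $\cdot$ Gaussian free field $\cdot$ stochastic localization

\begin{abstract}
Tchernookov and Nemenman proposed predictive information as a universal order parameter, and suggested that a gap between the observed and the predicted regions would make it usable in more than one dimension. We carry out this program for the nearest-neighbor Ising model on $\Z^d$, $d\ge5$. Consider the Shannon information between all spins within distance $N$ of the origin and all spins beyond distance $N+L$. If $L\gg\ln N$, it tends to zero at every noncritical temperature (in the plus state, below the critical one). At the critical point it has an explicit positive limit when $L/N$ is fixed, and it is asymptotic to $\zeta(d)(N/2L)^{d-1}$ when $1\ll L\ll N$. We also find the exact crossover on the high-temperature side. The limits are those of the Gaussian free field: to leading order, the microscopic spins carry no more information across the gap than the continuum field does.
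\end{abstract}

\section{Introduction}

A critical point is usually found by guessing an observable and watching it become singular. One would like a test that needs no guess, and whose outcome is free of microscopic detail. Information theory offers a candidate. The mutual information
\begin{equation}
I[X;Y]=\E\ln\frac{dP_{X,Y}}{d(P_X\otimes P_Y)}
\end{equation}
involves the whole joint law of $X$ and $Y$, and no choice of observable. With $X$ a finite past and $Y$ the future of a time series, it is the predictive information of Bialek, Nemenman and Tishby \cite{BNT}. Tchernookov and Nemenman \cite{TN} put it forward as a universal order parameter. It should single out the transition, cross over smoothly near it, and be insensitive to local filtering of the data. They examined these properties for a Langevin equation in one variable.

In more than one dimension there is an obstacle. The information between a region and its complement is dominated by the interface. It obeys an area bound at every temperature \cite{Wolf}, and in the planar Ising model numerical work shows that it does not even peak at the critical point \cite{Wilms,Lau}. Reference~\cite{TN} ends by conjecturing a remedy, which is to leave a gap between the two regions. Information across such a buffer has since become the basis of a numerical renormalization scheme \cite{KJR}.

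It is not obvious that the remedy works. Even if block spins converge to a continuum field, this gives only a lower bound on the information. Each face of the gap holds a diverging number of spins, and any function of them might carry information that the field does not see. Earlier calculations of universal terms are numerical or field-theoretic \cite{Stephan1,Stephan2}, or start from a continuum field \cite{Junior,Klich}. On the rigorous side, scaling limits of the Ising model are Gaussian for $d\ge4$ \cite{Aizenman,Frohlich,ADC}. The critical two-point function is known up to constants for $d\ge5$ \cite{DCP}, and asymptotically for large $d$ \cite{Sakai}. The mixing estimates of Ref.~\cite{ADC} concern scales separated by a power. We know of no earlier proof, in any dimension $d\ge3$, that the critical information across a macroscopic gap is even bounded.

Here we calculate this information for every $d\ge5$. At the critical point, for a ball of radius $N\to\infty$ and a gap of width $\lambda N$, it converges to
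\begin{equation}\label{eq:headline}
-\frac12\sum_{k\ge0}h_k\ln\Bigl(1-(1+\lambda)^{-(2k+d-2)}\Bigr),
\qquad h_k=\binom{k+d-1}{d-1}-\binom{k+d-3}{d-1}.
\end{equation}
At every other temperature it converges to zero, if we select the plus state in the ordered phase. We obtain the crossover on the high-temperature side, the law for thin gaps, and the invariance of Eq.~(\ref{eq:headline}) under a class of noisy local filters. The conjecture of Ref.~\cite{TN} needs one correction: a fixed gap does not remove the area divergence, so the gap must grow with $N$.

The method is to measure the spins through Gaussian noise. This is stochastic localization \cite{Eldan,EAM}. From Bauerschmidt and Dagallier \cite{BD} we take the idea of choosing the measurement so that the posterior is a hotter ferromagnet in a random field, which the Ding--Song--Sun inequality \cite{DSS} controls. Measured critical Ising models are also studied in Refs.~\cite{NJ,planted}. We add two ingredients. The first is a measurement whose strength increases through nested shells, which reduces the full information to that between two very weak measurements. The second is a proof that, after a weak measurement, the random posterior covariance converges strongly to a deterministic Green's function.

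\section{The model}

Throughout, $d\ge5$. The spins $\sigma_x=\pm1$, $x\in\Z^d$, have the formal weight $\exp(\beta\sum\sigma_x\sigma_y)$, with the sum over nearest-neighbor edges. For $0<\beta\le\beta_c$ the Gibbs state is unique \cite{AF}. For $\beta>\beta_c$, which occurs only in Corollary~\ref{cor:order}, we take the plus state. For $\beta\le\beta_c$ let $G_\beta(x)=\E\,\sigma_0\sigma_x$, and define the correlation length by
\[
\xi(\beta)^2=\frac{\sum_x|x|^2G_\beta(x)}{2d\sum_xG_\beta(x)},\qquad \xi(\beta_c)=\infty .
\]
The norm is Euclidean, and $[x]=\max(1,|x|)$. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

For $A\subset\R^d$, let $\sigma_A$ be the spins in $A\cap\Z^d$. Put $I_\beta(A,B)=I[\sigma_A;\sigma_B]$ and
\begin{equation}
\Ip(N|L)=I_\beta\bigl(\{|x|\le N\},\{|x|\ge N+L\}\bigr).
\end{equation}
A pair $(A,B)$ of disjoint nonempty sets is {\em admissible} if $A$ is compact and $B$ is closed with compact boundary. Our first result allows a bounded amount of information for each patch of interface as wide as the gap.

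\begin{theorem}\label{th:bound}
Let $\beta\le\beta_c$. Let $(A,B)$ be admissible with $\dist(A,B)\ge L\ge8$, and suppose that $n$ balls of radius $L$ cover $\partial A$. Then
\[
I_\beta(A,B)\le Cn\,e^{-cL\sqrt{\beta_c-\beta}} .
\]
\end{theorem}

The Gaussian free field $\varphi$ of mass $m\ge0$ on $\R^d$ has covariance $(-\Delta+m^2)^{-1}$. For open sets $U,U'$, let $\cI_m(U,U')$ be the information between $\{\varphi(f):f\in C_c(U)\}$ and $\{\varphi(f):f\in C_c(U')\}$. It does not change if $\varphi$ is multiplied by a nonzero constant. Write $A^\circ$ for the interior of $A$ and $A^\epsilon$ for its open $\epsilon$-neighborhood.

\begin{theorem}\label{th:limit}
Let $\ell\to\infty$, with $\beta=\beta_\ell\le\beta_c$ and $\ell/\xi(\beta)\to m\in[0,\infty)$. For every admissible pair,
\begin{equation}\label{eq:sandwich}
\cI_m(A^\circ,B^\circ)\le\liminf I_\beta(\ell A,\ell B)\le\limsup I_\beta(\ell A,\ell B)\le\inf_{\epsilon>0}\cI_m(A^\epsilon,B^\epsilon).
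\end{equation}
If $N/\ell\to r$ and $(N+L)/\ell\to R$, where $0<r<R<\infty$, then
\begin{equation}\label{eq:bessel}
\Ip(N|L)\to-\frac12\sum_{k\ge0}h_k\ln\left(1-\frac{\mathsf I_\nu(mr)\,\mathsf K_\nu(mR)}{\mathsf K_\nu(mr)\,\mathsf I_\nu(mR)}\right),\qquad \nu=k+\frac d2-1 .
\end{equation}
Here $\mathsf I_\nu,\mathsf K_\nu$ are the modified Bessel functions. For $m=0$ the fraction means $(r/R)^{2\nu}$.
\end{theorem}

\begin{theorem}\label{th:thin}
Let $L\to\infty$ and $N/L\to\infty$, with $\beta\le\beta_c$ and $L/\xi(\beta)\to m\in[0,\infty)$. Then
\[
\frac{\Ip(N|L)}{|\mathbb S^{d-1}|\,(N/L)^{d-1}}\to\kappa_d(m)=-\frac12\int\frac{d^{d-1}p}{(2\pi)^{d-1}}\ln\Bigl(1-e^{-2\sqrt{|p|^2+m^2}}\Bigr).
\]
In particular, $\kappa_d(0)=\Gamma(d/2)\zeta(d)/(4\pi)^{d/2}$.
\end{theorem}

\begin{corollary}\label{cor:order}
Fix $\beta$, and let $N\to\infty$ with $L/\ln N\to\infty$. If $\beta\ne\beta_c$, then $\Ip(N|L)\to0$. If $\beta=\beta_c$, then $\Ip(N|L)$ tends to (\ref{eq:headline}) when $L/N\to\lambda\in(0,\infty)$, and $\Ip(N|L)\sim\zeta(d)(N/2L)^{d-1}$ when $L/N\to0$.
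\end{corollary}

The proofs use the following published results about the model.

\begin{description}
\item[(I1)] For couplings $J_e\ge0$, let $G_J$ be the zero-field two-point function with free boundary conditions. It increases with $J$ (Griffiths). In an arbitrary external field, of either sign,
\[
0\le{\rm Cov}(\sigma_x,\sigma_y)\le G_J(x,y).
\]
The first inequality is FKG, and the second is Corollary~1.3 of Ref.~\cite{DSS}.

\item[(I2)] For $\beta\le\beta_c$, $G_\beta(x)\le C[x]^{2-d}e^{-c\sqrt{\beta_c-\beta}\,|x|}$. Also $G_\beta(x)\ge c[x]^{2-d}$ if $\sqrt{\beta_c-\beta}\,|x|\le c$ \cite[Theorem~1.4 and Remark~1.7]{DCP}. Hence $\xi(\beta)\asymp(\beta_c-\beta)^{-1/2}$ near $\beta_c$.

\item[(I3)] For $\beta\le\beta_c$ and finitely supported real $(a_e)$,
\[
\E\exp\sum_ea_e\nabla_e\sigma\le\exp\frac1{2\beta}\sum_ea_e^2,
\]
where $\nabla_e$ is the difference along the edge $e$. This is Gaussian domination \cite{FSS}.

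\item[(I4)] Put $\varphi_\ell(f)=\ell^{-(d+2)/2}\sum_xf(x/\ell)\sigma_x$. Let $\beta_\ell\le\beta_c$ tend to $\beta_c$, and let $f\in C_c(\R^d)$. If the variance of $\varphi_\ell(f)$ converges, then $\varphi_\ell(f)$ converges in law to a centered Gaussian with the limiting variance \cite{Aizenman,Frohlich}; see also \cite[Section~5]{Panis}.
\end{description}

A {\em test function} will be bounded, compactly supported and almost everywhere continuous. If $f$ is supported in a bounded set $\Lambda$, then (I1) and (I2) give
\begin{equation}\label{eq:var}
{\rm Var}\,\varphi_\ell(f)\le C_\Lambda\,\ell^{-d}\sum_xf(x/\ell)^2
\end{equation}
for all couplings $0\le J_e\le\beta_c$ and all external fields. In particular, (I4) extends to test functions.

\section{Invariance of predictive information}

Reference~\cite{TN} asks that an order parameter should survive invertible local filters. With a macroscopic gap, invertibility is not needed. Suppose that a device records at each site $x$ a value $\psi_x$, which is a fixed function of the spins and of independent, identically distributed noise variables within a bounded distance of $x$. Call the device {\em faithful} if there is a square-integrable estimator $\hat\sigma_x$, given by a fixed function of the records within a bounded distance of $x$, such that
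\[
\E[\hat\sigma_x\mid\sigma]=\sum_z\mathcal L(z)\sigma_{x+z},\qquad\sum_z\mathcal L(z)=1,
\]
with $\mathcal L$ finitely supported. Locally invertible filters are faithful. So are finite convolutions with nonzero sum and additive noise of finite variance, and devices that flip each spin with a probability other than $1/2$.

\begin{corollary}
Theorem~\ref{th:limit} holds, with the same limits, for the records of any faithful device.
\end{corollary}

\begin{proof}
For small $\epsilon$ and large $\ell$, the records in $\ell A$ and $\ell B$ are functions of the spins in $\ell A^\epsilon$ and $\ell B^\epsilon$ and of disjoint sets of noise variables. The upper bound follows from Theorem~\ref{th:limit} by data processing.

For $f\in C_c(\R^d)$, replace $\sigma$ by $\hat\sigma$ in $\varphi_\ell(f)$. The noise contributes a variance $O(\ell^{-2})$. The kernel $\mathcal L$ contributes $o(1)$, by Eq.~(\ref{eq:var}) and the uniform continuity of $f$. So the limit law is unchanged. The lower bound in Section~\ref{sec:info} uses nothing else.
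\end{proof}

\section{Solving the model}

\paragraph{Measurements.}
Let $\beta\le\beta_c$. For an edge $e=\{x,y\}$ put $\eta_e=\sigma_x+\sigma_y$. A {\em profile} is a finitely supported function $v$ from edges to $[0,\beta]$. It defines the measurement
\[
Y^v_e=v_e\eta_e+\mathsf B_e(v_e),
\]
where the $\mathsf B_e$ are Brownian motions, independent of each other and of $\sigma$. Let $\cF_v$ be generated by all $Y^u$ with $u\le v$. The posterior $\langle\cdot\rangle_v=\E[\,\cdot\mid\cF_v]$ is the Gibbs state reweighted by $\exp\sum_e(Y^v_e\eta_e-v_e\eta_e^2/2)$. Since $\eta_e^2/2=1+\sigma_x\sigma_y$, it is a ferromagnet with couplings $\beta-v_e$ in a random field.

Write $\Sigma_v$ for the posterior covariance, abbreviating the arguments $\sigma_x$ and $\eta_e$ to $x$ and $e$. By (I1), for every value of $Y^v$,
\begin{equation}\label{eq:dss}
0\le\Sigma_v(x,y)\le G_{\beta-v}(x,y)\le G_\beta(x-y).
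\end{equation}
Along a line $u=v+sw$ with $w\ge0$, the filtering equation and It\^o's formula give
\begin{align}
d\langle F\rangle_u&=\sum_e\sqrt{w_e}\,\Sigma_u(F,e)\,d\hat{\mathsf B}_e,\label{eq:filter}\\
d\Sigma_u(x,y)&=\sum_e\sqrt{w_e}\,\frac{\partial\Sigma_u(x,y)}{\partial Y_e}\,d\hat{\mathsf B}_e-\sum_ew_e\Sigma_u(x,e)\Sigma_u(y,e)\,ds,\label{eq:riccati}
\end{align}
where the innovations $\hat{\mathsf B}_e$ are independent Brownian motions.

Let $\Phi(v)=I[\sigma;Y^v]$. Then $\partial\Phi/\partial v_e=\frac12\E\Sigma_v(e,e)$ \cite{GSV}, and Eq.~(\ref{eq:riccati}) gives the known Hessian $\partial^2\Phi/\partial v_e\partial v_{e'}=-\frac12\E\Sigma_v(e,e')^2$ \cite{PP}. If $v$ and $w$ have disjoint supports, the two measurements are independent given $\sigma$. Therefore
\[
\cJ(v,w):=I[Y^v;Y^w]=\Phi(v)+\Phi(w)-\Phi(v+w).
\]
For increments $v',w'\ge0$ that keep the supports disjoint, it follows that
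\begin{multline}\label{eq:rect}
\cJ(v+v',w+w')-\cJ(v+v',w)-\cJ(v,w+w')+\cJ(v,w)\\
=\frac12\int_0^1\!\!\int_0^1ds\,dt\sum_{e,e'}v'_ew'_{e'}\,\E\,\Sigma_{v+w+sv'+tw'}(e,e')^2 .
\end{multline}
With $v=w=0$, this is a formula for $\cJ(v',w')$.

\paragraph{Removing the microscopic scales.}
A measurement of strength $t$ screens correlations on the length $t^{-1/2}$. The following version is proved in Appendix~\ref{app:screen}.

\begin{lemma}\label{lem:screen}
Let $0<t\le\beta$ and $r\le|x-y|$. If $v\ge t$ on all edges with both endpoints within distance $r$ of $x$, then $\Sigma_v(x,y)\le C[x-y]^{2-d}e^{-c\sqrt t\,r}$.
\end{lemma}

Take $A,B,L,n$ as in Theorem~\ref{th:bound}, and $0<\alpha\le1/4$. Regard edges as closed segments. For $j,k\ge0$ define
\begin{equation}\label{eq:shells}
t_j=\min\Bigl(\beta,\frac{4^j}{(\alpha L)^2}\Bigr),\qquad r_j=\Bigl(\frac23\Bigr)^j\alpha L,\qquad
v^k_e=\max_{0\le j\le k}t_j\,\mathbf 1\{\dist(e,\partial A)\le r_j\}.
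\end{equation}
Define $w^k$ in the same way from $\partial B$, and set $v^{-1}=w^{-1}=0$. The shells shrink more slowly than the screening lengths, so each shell is shielded by the previous one.

\begin{proposition}\label{prop:reduce}
For every $k\ge-1$,
\[
I_\beta(A,B)\le\cJ(v^k,w^k)+C\alpha^{-4}n\exp\Bigl(-c(4/3)^k-cL\sqrt{\beta_c-\beta}\Bigr).
\]
\end{proposition}

Theorem~\ref{th:bound} is the case $k=-1$, $\alpha=1/4$.

\begin{proof}
The profiles stabilize at some $v^\infty,w^\infty$. Their supports are at distance at least $L-2\alpha L-2\ge L/4$. Every edge from $A$ to its complement meets $\partial A$, so $v^\infty=\beta$ on it and its posterior coupling vanishes. Given $Y^{v^\infty}$, the spins in $A$ are thus independent of all the others. The same holds for $B$ and $w^\infty$, and $Y^{v^\infty}$ involves no spin of $B$. Data processing gives
\[
I_\beta(A,B)\le I[Y^{v^\infty};\sigma_B]\le\cJ(v^\infty,w^\infty).
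\]

The difference $\cJ(v^\infty,w^\infty)-\cJ(v^k,w^k)$ is a sum of terms (\ref{eq:rect}), indexed by $i,j\ge0$ with $\max(i,j)>k$. In the term $(i,j)$ we have $v=v^{i-1}$, $v'=v^i-v^{i-1}$, $w=w^{j-1}$ and $w'=w^j-w^{j-1}$. Let $x$ and $y$ be endpoints of edges in the supports of $v'$ and $w'$.

If $i\ge1$ and $v'\neq0$, then $t_{i-1}=4^{i-1}(\alpha L)^{-2}$. Lemma~\ref{lem:screen} applies at $x$ with $t=t_{i-1}$ and $r=r_{i-1}-r_i-1$, for which
\[
\sqrt t\,r\ge\tfrac13(4/3)^{i-1}-\sqrt{\beta_c}.
\]
The lemma applies at $y$ in the same way if $j\geq1$. Equation~(\ref{eq:dss}) with (I2) gives a third bound, which also covers $i=0$ and $j=0$. The geometric mean of the three bounds is at most
\[
C|x-y|^{2-d}\exp\Bigl(-c(4/3)^i-c(4/3)^j-cL\sqrt{\beta_c-\beta}\Bigr).
\]
The support of $v'$ has at most $CnL^d$ edges. Also $v'_ew'_{e'}\le4^{i+j}(\alpha L)^{-4}$, and $\sum_{|z|\ge L/4}|z|^{4-2d}\le CL^{4-d}$ because $d>4$. The powers of $L$ cancel, and the term $(i,j)$ is at most
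\[
C\alpha^{-4}n\,4^{i+j}\exp\Bigl(-c(4/3)^i-c(4/3)^j-cL\sqrt{\beta_c-\beta}\Bigr).
\]
Summing over $\max(i,j)>k$ completes the proof.
\end{proof}

\paragraph{Weak measurements.}
It remains to understand profiles of size $O(L^{-2})$. Let $\ell$ and $\beta_\ell$ be as in Theorem~\ref{th:limit}. By (I2), $\ell^2(\beta_c-\beta_\ell)$ is bounded. The limits we seek do not depend on the subsequence. So we may assume that $\ell^2(\beta_c-\beta_\ell)$ converges, and that $\ell^{d-2}G_{\beta_\ell}(\lfloor\ell x\rfloor)$ converges weakly in $L^1_{\rm loc}$ to a function $g$. By (I2), $0\le g(x)\le C|x|^{2-d}$ and $g\ne0$. By (I4), $\varphi_\ell$ converges in finite-dimensional distributions to the stationary Gaussian field $\varphi$ with covariance $g$.

For bounded $V\ge0$, the continuum measurement is $X_V=\sqrt V\varphi+\text{white noise}$. Let $g_V$ be the covariance of $\varphi$ given $X_V$. We write $v_\ell\to V$ if $\ell^2v_\ell$ is uniformly bounded and, for each coordinate vector $\mathbf e_i$ and almost every $x$,
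\[
4d\,\ell^2\,v_\ell\bigl(\{\lfloor\ell x\rfloor,\lfloor\ell x\rfloor+\mathbf e_i\}\bigr)\to V(x).
\]

\begin{proposition}\label{prop:homog}
(a) There is $\Theta>0$ such that $g=[\Theta(-\Delta+m^2)]^{-1}$. Hence $g_V=[\Theta(-\Delta+m^2)+V]^{-1}$, and $0\le g_V\le g$ pointwise.

(b) If $v_\ell\to V$, then for any bounded measurable sets $Q,Q'$ at positive distance,
\[
\E\int_{Q\times Q'}\Bigl|\ell^{d-2}\Sigma_{v_\ell}(\lfloor\ell x\rfloor,\lfloor\ell y\rfloor)-g_V(x,y)\Bigr|^2dx\,dy\to0 .
\]
\end{proposition}

Strong convergence is essential, because Eq.~(\ref{eq:rect}) contains the square of $\Sigma$. It rests on a smoothness estimate, which we prove in Appendix~\ref{app:smooth}. Dyadic cubes will be half-open. Let $P_\epsilon$ average a lattice function over the cells $\ell q\cap\Z^d$, where $q$ runs through the dyadic cubes of side $\epsilon$. Let $T_v^{Q,Q'}$ be the matrix $\ell^{-2}\Sigma_v(x,y)$, with $x\in\ell Q$ and $y\in\ell Q'$.

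\begin{lemma}\label{lem:smooth}
Fix $K$, dyadic cubes $Q,Q'$ at positive distance, and a box $\Lambda=[-R,R)^d$ with integer $R$. As $\ell\to\infty$ and then $\epsilon\to0$, uniformly in profiles $v\le K\ell^{-2}$,
\[
\E\bigl\|(1-P_\epsilon)T_v^{Q,Q'}\bigr\|_{\rm HS}^2\to0,\qquad\E\bigl\|(1-P_\epsilon)T_v^{\Lambda,\Lambda}\bigr\|_{\rm op}\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:homog}]
Say that a sequence of profiles $v=v_\ell$ is {\em Gaussian with covariance $\gamma$} if the following holds. For any test functions $f_1,\dots,f_k$, the posterior law of the vector $(\varphi_\ell(f_i)-\langle\varphi_\ell(f_i)\rangle_v)_i$ converges in probability to the centered Gaussian law with covariance $\gamma(f_i,f_j)$.

Since Eq.~(\ref{eq:var}) holds in every external field, these laws are uniformly sub-Gaussian. They lie in a weakly compact set on which moments are continuous, so their covariances then converge too. By Cram\'er's decomposition theorem, a centered law whose characteristic function has Gaussian modulus is Gaussian. By compactness, it therefore suffices to check that, for every test function $f$,
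\begin{equation}\label{eq:criterion}
|\langle F\rangle_v|\to e^{-\gamma(f,f)/2}\ \text{ in probability},\qquad F=e^{i\varphi_\ell(f)} .
\end{equation}

{\em Step 1: step functions.} Let $V$ be positive on a box $\Lambda$, zero outside it, and constant on dyadic cubes of a fixed side. Let $v_e=V(x/\ell)/(4d\ell^2)$ on edges $e=\{x,x+\mathbf e_i\}\subset\ell\Lambda$, and $v_e=0$ elsewhere. We show that $v$ is Gaussian with covariance $g_V$, by measuring in $M$ rounds of strength $w=v/M$.

By Eq.~(\ref{eq:dss}) and (I2), the matrix $\Sigma_u(e,e')$ on the edges of $\ell\Lambda$ has norm at most $C_\Lambda\ell^2$, for every profile $u$ and all data. So we can fix $M$, independent of $\ell$, such that $\sqrt w\,\Sigma_u\sqrt w\le1/2$ always. We prove by induction that $u=jw$ is Gaussian with covariance $g_{jV/M}$. The case $j=0$ is (I4).

Write $\eta=S\sigma$, so that $\|S\|^2\le4d$. The next round reveals
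\[
X=w^{-1/2}(Y^{u+w}-Y^u)=\sqrt w\,S\sigma+\text{standard Gaussian noise}.
\]
Given $\cF_u$, the density $p$ of $X$ satisfies
\[
-\nabla^2\ln p=1-\sqrt w\,\Sigma_{u+w}\sqrt w\ge1/2 .
\]
Let $\Pi$ be the orthogonal projection onto the range of $\sqrt w\,SP_\epsilon$. We have $\nabla_X\langle F\rangle_{u+w}=\sqrt w\,Sb$, where $b_x=\Sigma_{u+w}(F,x)$ for $x\in\ell\Lambda$. Since $|F|=1$, the Cauchy--Schwarz inequality gives
\[
\bigl|(1-\Pi)\sqrt w\,Sb\bigr|^2\le4d\|w\|_\infty\bigl|(1-P_\epsilon)b\bigr|^2\le\|V\|_\infty\bigl\|(1-P_\epsilon)T_{u+w}^{\Lambda,\Lambda}\bigr\|_{\rm op}.
\]
A density with $-\nabla^2\ln p\ge1/2$ satisfies ${\rm Var}\,H\le2\E|\nabla H|^2$ \cite{BL}. Applying this on each affine subspace $\Pi X={\rm const}$, we obtain
\begin{equation}\label{eq:coarse}
\E\bigl|\langle F\rangle_{u+w}-\E[F\mid\cF_u,\Pi X]\bigr|^2\le2\|V\|_\infty\,\E\bigl\|(1-P_\epsilon)T_{u+w}^{\Lambda,\Lambda}\bigr\|_{\rm op}.
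\end{equation}

Knowing $\Pi X$ amounts to knowing finitely many numbers, one for each dyadic cube $q\subset\Lambda$ of side $\epsilon$:
\[
\ell^{1-d/2}X\cdot\sqrt w\,S\mathbf 1_{\ell q}=\varphi_\ell(f_q)+\mathcal N_q .
\]
Here $f_q(x/\ell)=\ell^2(S^*wS\mathbf 1_{\ell q})(x)$. For small $\epsilon$, this bounded function equals $(V/M)\mathbf 1_q$ except at $O(\ell^{d-1})$ sites, which are negligible by Eq.~(\ref{eq:var}). The Gaussian noise $(\mathcal N_q)$ is independent of $\sigma$ and $\cF_u$. Its covariance tends to the diagonal matrix with positive entries $\int_qV/M$.

Center the signals at their $\cF_u$-means, which changes $F$ only by a phase. Bayes' formula expresses $\E[F\mid\cF_u,\Pi X]$ as a ratio of two integrals, each of a Gaussian kernel against a finite-dimensional posterior law. By the induction hypothesis both integrals converge in probability, locally uniformly in the centered data. These data are tight, and the limiting denominator is positive. Hence
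\[
\bigl|\E[F\mid\cF_u,\Pi X]\bigr|\to e^{-\gamma_\epsilon(f,f)/2},
\]
where $\gamma_\epsilon$ is the covariance of $\varphi$ given $X_{jV/M}$ and the cell averages of a further measurement $X_{V/M}$ with independent noise. Strengths of independent measurements add, so martingale convergence gives $\gamma_\epsilon\to g_{(j+1)V/M}$ as $\epsilon\to0$. Equation~(\ref{eq:coarse}) and Lemma~\ref{lem:smooth} now yield (\ref{eq:criterion}) for $u+w$.

{\em Step 2: the field is free.} Part (a) follows from Step~1 and Lemma~\ref{lem:screen}. The calculation is in Appendix~\ref{app:field}.

{\em Step 3: general profiles.} The functions $\varphi_\ell(|f|)\pm{\rm Re}\,F$ and $\varphi_\ell(|f|)\pm{\rm Im}\,F$ are increasing in the spins. By FKG, Eq.~(\ref{eq:dss}) and (I2),
\[
|\Sigma_u(F,e)|\le2\,\Sigma_u(\varphi_\ell(|f|),e)\le C_f\,\ell^{1-d/2}[e/\ell]^{2-d},
\]
where the position of an edge is its midpoint. Apply Eq.~(\ref{eq:filter}) from $\min(v,v')$ to each of two profiles $v,v'$. This gives
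\[
\E\bigl|\langle F\rangle_v-\langle F\rangle_{v'}\bigr|^2\le C_f\,\ell^{2-d}\sum_e|v_e-v'_e|\,[e/\ell]^{4-2d}.
\]
If $v\to V$ and $v'\to V'$, the limit of the right side is at most $C_f\int|V-V'|[x]^{4-2d}dx$. The weight is integrable because $d>4$. By part (a) and the resolvent identity, the same expression bounds $|g_V(f,f)-g_{V'}(f,f)|$. We can make it arbitrarily small with $V'$ as in Step~1. So every sequence $v_\ell\to V$ is Gaussian with covariance $g_V$.

{\em Step 4: strong convergence.} It suffices to treat dyadic cubes $Q,Q'$. Write $T=T^{Q,Q'}_{v_\ell}$. Its Hilbert--Schmidt norm is the $L^2$ norm of the rescaled kernel in (b), up to boundary layers of vanishing volume. Decompose
\[
T=P_\epsilon TP_\epsilon+(1-P_\epsilon)T+P_\epsilon T(1-P_\epsilon).
\]
The last two terms are negligible as $\ell\to\infty$ and then $\epsilon\to0$, by Lemma~\ref{lem:smooth} and the symmetry of $\Sigma$. By Step~3 and bounded convergence, the first converges to the cell averages of $g_V$. These tend to $g_V$ in $L^2(Q\times Q')$.
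\end{proof}

\section{Predictive information for the model}\label{sec:info}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Take finitely many functions $f_i\in C_c(A^\circ)$ and $f'_j\in C_c(B^\circ)$. The information between the vectors $(\varphi_\ell(f_i))$ and $(\varphi_\ell(f'_j))$ is at most $I_\beta(\ell A,\ell B)$. By Proposition~\ref{prop:homog}(a), their joint limit is that of a multiple of the free field. Information is lower semicontinuous under convergence in law. Taking the supremum over the functions gives the lower bound in Eq.~(\ref{eq:sandwich}).

For the upper bound, apply Proposition~\ref{prop:reduce} to $(\ell A,\ell B)$, with $L=\ell\dist(A,B)$ and with $\alpha,k$ fixed. The number $n$ stays bounded. Positive level sets of a distance function have measure zero, so $v^k\to V$ and $w^k\to W$ for some bounded $V,W$. If $\alpha\dist(A,B)<\epsilon$, these have compact supports in $A^\epsilon$ and $B^\epsilon$.

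Each $\Sigma(e,e')$ is a sum of four spin covariances, and there are $d$ edges per site. This accounts for the factor $4d$ in our normalization. Equation~(\ref{eq:rect}), Proposition~\ref{prop:homog}(b) and bounded convergence give
\begin{equation}\label{eq:Jlimit}
\cJ(v^k,w^k)\to\frac12\int_0^1\!\!\int_0^1ds\,dt\iint V(x)W(y)\,g_{sV+tW}(x,y)^2\,dx\,dy .
\end{equation}

The right side is at most $\cI_m(A^\epsilon,B^\epsilon)$. To see this, choose orthonormal bases $(f_i)$ of $L^2({\rm supp}\,V)$ and $(f'_j)$ of $L^2({\rm supp}\,W)$, and keep only the first $M$ coordinates of each continuum measurement. The information between the truncated measurements is at most $\cI_m(A^\epsilon,B^\epsilon)$, by data processing. Formula (\ref{eq:rect}) also holds for this finite Gaussian channel, with the signals $\varphi(\sqrt Vf_i)$ and $\varphi(\sqrt Wf'_j)$ in place of the $\eta_e$. As $M\to\infty$, their conditional covariances tend to $g_{sV+tW}(\sqrt Vf_i,\sqrt Wf'_j)$. Fatou's lemma and Parseval's identity give the claim. Letting $k\to\infty$ in Proposition~\ref{prop:reduce} proves Eq.~(\ref{eq:sandwich}).

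For concentric spheres, expand the free field in spherical harmonics. There are $h_k$ harmonics of degree $k$. Their coefficients are independent Gaussian processes in the radius, with covariance
\[
(rR)^{1-d/2}\,\mathsf I_\nu(mr)\,\mathsf K_\nu(mR),\qquad r\le R .
\]
For $m=0$ the Bessel product becomes $(r/R)^\nu/2\nu$. A covariance of this product form is Markov. Each process therefore contributes $-\frac12\ln(1-\rho^2)$ to the information between $\{|x|<r\}$ and $\{|x|>R\}$, where $\rho$ is its correlation coefficient between the two radii. The number $\rho^2$ is the fraction in Eq.~(\ref{eq:bessel}).

Since $z^{-\nu}\mathsf I_\nu(z)$ increases and $z^\nu\mathsf K_\nu(z)$ decreases, $\rho^2\le(r/R)^{2\nu}$. Thus the series is continuous in $(r,R)$, and the two ends of Eq.~(\ref{eq:sandwich}) agree. Monotonicity of information in the two sets gives Eq.~(\ref{eq:bessel}).
\end{proof}

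\begin{proof}[Proof of Theorem~\ref{th:thin}]
Set $\ell=L$. Let $V,W\ge0$ be compactly supported step functions on $\R$, supported in $(-\infty,s_1]$ and $[s_2,\infty)$, where $s_1<s_2$. Consider profiles
\[
v_e=\frac{V((|z_e|-N)/L)}{4dL^2},\qquad w_e=\frac{W((|z'_e|-N)/L)}{4dL^2},
\]
where $z_e,z'_e$ are any points of $e$. Express $\cJ(v,w)$ by Eq.~(\ref{eq:rect}). For a unit vector $\theta$, let $\cJ^\theta$ be the part of the sum in which the midpoint of $e$ lies within angle $L/N$ of $\theta$. Then $\cJ(v,w)$ equals $\int\cJ^\theta d\theta$ divided by the area of a spherical cap of that angle. This area is asymptotic to $b_{d-1}(L/N)^{d-1}$, where $b_{d-1}$ is the volume of the unit ball in $\R^{d-1}$.

Move the origin to a lattice point nearest $N\theta$. The profiles converge to $V(x\cdot\theta)$ and $W(x\cdot\theta)$, and $e/L$ ranges asymptotically over a bounded cylinder of radius one. By (I2), $\cJ^\theta$ is uniformly bounded, and the terms with $|e-e'|>RL$ contribute $O(R^{4-d})$. So Proposition~\ref{prop:homog} gives the limit of $\cJ^\theta$, which does not depend on $\theta$. Plancherel's identity in the $d-1$ tangential directions then yields
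\begin{equation}\label{eq:flat}
\frac{\cJ(v,w)}{|\mathbb S^{d-1}|(N/L)^{d-1}}\to\int\frac{d^{d-1}p}{(2\pi)^{d-1}}\,\cJ_p(V,W).
\end{equation}
Here $\cJ_p$ is the right side of Eq.~(\ref{eq:Jlimit}) in one dimension, with the mass $\omega=\sqrt{|p|^2+m^2}$.

The one-dimensional field is an Ornstein--Uhlenbeck process with correlation $e^{-\omega|x|}$. If $g^p$ is its covariance, a measurement of bounded, compactly supported strength $U$ carries the finite information $\frac12\ln\det(1+\sqrt U g^p\sqrt U)$ about it. Differentiating twice, as in Eq.~(\ref{eq:rect}), shows that $\cJ_p(V,W)$ is exactly the information between the two measurements. By the Markov property,
\begin{equation}\label{eq:ou}
\cJ_p(V,W)\le-\tfrac12\ln\bigl(1-e^{-2\omega(s_2-s_1)}\bigr).
\end{equation}

The profiles (\ref{eq:shells}) have the above form with $s_1=\alpha$ and $s_2=1-\alpha$, and we can take $n\le C(N/L)^{d-1}$. Insert Eqs.~(\ref{eq:flat}) and (\ref{eq:ou}) into Proposition~\ref{prop:reduce}. Letting $k\to\infty$ and then $\alpha\to0$ gives the upper bound $\kappa_d(m)$.

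For the lower bound take $V=K\mathbf 1_{[-1,-\alpha]}$ and $W=K\mathbf 1_{[1+\alpha,2]}$. For large $L$, each measurement involves only spins on its own side of the gap, so $\Ip\ge\cJ(v,w)$. As $K\to\infty$ the measurements determine the Ornstein--Uhlenbeck process on the two intervals, and $\cJ_p$ increases to the right side of Eq.~(\ref{eq:ou}) with $s_2-s_1=1+2\alpha$. Use monotone convergence, and let $\alpha\to0$.

The value of $\kappa_d(0)$ follows by expanding the logarithm, since
\[
\int\frac{d^{d-1}p}{(2\pi)^{d-1}}e^{-t|p|}=\frac{\Gamma(d/2)}{\pi^{d/2}}\,t^{1-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
For $\beta\le\beta_c$, apply the three theorems and note that $|\mathbb S^{d-1}|\kappa_d(0)=2^{1-d}\zeta(d)$.

Let $\beta>\beta_c$, and enumerate disjoint finite sets $A=\{x_i\}$ and $B=\{y_j\}$. By the chain rule, $I_\beta(A,B)$ is the sum over $i,j$ of the information between $\sigma_{x_i}$ and $\sigma_{y_j}$, given the earlier spins in both lists. The information between two binary variables is at most their $\chi^2$ divergence from independence, which is their squared correlation coefficient. The conditional variances are bounded below in terms of $\beta$. By FKG, the conditional covariance lies in $[0,1]$, and its mean is at most the unconditional covariance. Hence
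\[
I_\beta(A,B)\le C_\beta\sum_{x\in A,\,y\in B}{\rm Cov}(\sigma_x,\sigma_y).
\]
This extends to infinite $B$ by monotone limits. In the plus state the covariance decays exponentially for every $\beta>\beta_c$ \cite{DCGR}. So $\Ip(N|L)\le C_\beta N^de^{-c_\beta L}\to0$.
\end{proof}

\section{Discussion}

For the Ising model in five or more dimensions, predictive information across a macroscopic gap has the three properties sought in Ref.~\cite{TN}. It singles out the critical point. It has a smooth crossover, Eq.~(\ref{eq:bessel}), on the high-temperature side. And its limit is unchanged by faithful local devices. Once lengths are measured in units of $\xi$, no lattice constant remains: even the field normalization $\Theta$ drops out.

The gap cannot stay fixed, however. Theorem~\ref{th:thin} holds along every sequence, so there is an $L_0$ such that $\Ip(N|L)\ge c(N/L)^{d-1}$ whenever $\beta\le\beta_c$, $L_0\le L\le\xi(\beta)$ and $N\ge L_0L$. For a fixed gap $L\ge L_0$, the area divergence therefore persists in an interval of noncritical temperatures. A gap that grows faster than $\ln N$ removes it at all of them.

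Our proof needs $d>4$. The key fact is that a measurement of strength $\ell^{-2}$ both begins to resolve the field on the scale $\ell$ and heats the model enough to screen it on that scale. In $d=3$, and up to logarithms in $d=4$, these two strengths are expected to differ. We have not treated those dimensions, the crossover on the low-temperature side, or systems out of equilibrium. Formula (\ref{eq:rect}) does not depend on the prior being a Gibbs state, so it remains available for nonequilibrium problems. What is missing there is a substitute for Lemma~\ref{lem:screen}.

\appendix

\section{Screening of the Green's function}\label{app:screen}

We need an inequality of Simon--Lieb type. For couplings $0\le J'\le J$,
\begin{equation}\label{eq:resolvent}
G_J(x,y)\le G_{J'}(x,y)+\sum_z\sum_{z'\sim z}G_{J'}(x,z)\,(J-J')_{zz'}\,G_J(z',y).
\end{equation}
Translation-invariant inequalities of this kind are known; see Ref.~\cite{DMPS}. We prove the inhomogeneous form with the backbone exploration of Refs.~\cite{Aizenman,AF}. It suffices to work on a finite graph.

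Replace each edge by an {\em old} edge with coupling $J'$ and a parallel {\em new} edge with coupling $J-J'$. Let $\mathcal E$ be the set of all edges and $\mathcal H$ the set of old ones. The weight of a set of edges is the product of the hyperbolic tangents of its couplings. For an edge set $\mathcal S$, let $Z_{\mathcal S}$ be the total weight of its even subgraphs. Let $Z_{\mathcal S}(x,y)$ be that of the subgraphs whose odd vertices are $\{x\}\triangle\{y\}$. The two-point function on $\mathcal S$ is $Z_{\mathcal S}(x,y)/Z_{\mathcal S}$.

Explore a subgraph counted in $Z_{\mathcal E}(x,y)$, starting from $x$. At the current vertex, inspect the uninspected edges in a fixed order, new ones first, and cross the first one that is present. Stop on reaching $y$, or after crossing a new edge $zz'$. By parity the walk cannot get stuck. A new edge can be crossed only on the first visit to $z$. So the old part $\gamma$ of the walk is one that the same rule produces in $\mathcal H$ with target $z$ (or with target $y$, if no new edge is crossed). Let $\bar\gamma$ be the set of inspected old edges.

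The sum over the uninspected edges is at most $Z_{\mathcal E\setminus\bar\gamma}$ if no new edge is crossed. Otherwise it is at most $G_J(z',y)Z_{\mathcal E\setminus\bar\gamma}$, by Griffiths' inequality. Moreover,
\[
Z_{\mathcal E\setminus\bar\gamma}/Z_{\mathcal E}\le Z_{\mathcal H\setminus\bar\gamma}/Z_{\mathcal H}.
\]
Indeed, restoring an edge multiplies $Z$ by one plus its weight times the two-point function of its endpoints, and this factor is larger in the larger graph. Finally, the exploration in $\mathcal H$ gives
\[
\sum_{\gamma:x\to z}{\rm weight}(\gamma)\,Z_{\mathcal H\setminus\bar\gamma}/Z_{\mathcal H}=G_{J'}(x,z).
\]
Since $\tanh s\le s$, Eq.~(\ref{eq:resolvent}) follows.

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Let $J=\beta_c-t$ on the edges in the statement and $J=\beta_c$ elsewhere. Let $J'=\beta_c-t$ everywhere. Then $\Sigma_v\le G_J$, and only vertices with $|z-x|\ge r-1$ contribute to Eq.~(\ref{eq:resolvent}). Use (I2), and spend half of the exponential decay of $G_{J'}$ on the distance $r$:
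\[
\Sigma_v(x,y)\le Ce^{-c\sqrt t\,r}\Bigl([x-y]^{2-d}+t\sum_z[x-z]^{2-d}e^{-c\sqrt t|x-z|}[z-y]^{2-d}\Bigr).
\]
The terms with $|z-y|\ge|x-y|/2$ contribute at most $C[x-y]^{2-d}$, since $t\sum_z[z]^{2-d}e^{-c\sqrt t|z|}\le C$. The others have $|x-z|\ge|x-y|/2$ and contribute at most
\[
C[x-y]^{2-d}\;t\,[x-y]^2e^{-c\sqrt t|x-y|/2}\le C[x-y]^{2-d}.\qedhere
\]
\end{proof}

\section{Bounding short-scale variations of the covariance}\label{app:smooth}

We prove Lemma~\ref{lem:smooth}. The plan is to switch the measurement off near $x$, and then use Gaussian domination in the unmeasured region. Constants may depend on $K,Q,Q'$.

Divide $Q$ into dyadic cubes $q$ of side $\delta$, where $\epsilon\le\delta$ and $\delta$ is small compared with $\dist(Q,Q')$. Fix one of them, and let $q^*$ be the concentric open cube of side $3\delta$. Let $D$ be the set of edges with an endpoint in $\ell q^*$. Let $v'$ equal $v$ off $D$ and zero on $D$. Take $x\in\ell q$ and $y\in\ell Q'$.

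\paragraph{A gradient bound.}
Fix a profile $u$, and regard $\Sigma=\Sigma_u(x,y)$ as a function of the data $(Y_e)_{e\in D}$. Let $Z$ be the normalization of the posterior. With two independent copies of the zero-field model with couplings $\beta-u$,
\[
Z^2\Sigma\propto\E\Bigl[(\sigma_x-\sigma'_x)(\sigma_y-\sigma'_y)\,e^{Y\cdot(\eta+\eta')}\Bigr].
\]
In finite volume, given $\sigma+\sigma'$, the signs of $\sigma-\sigma'$ form a zero-field ferromagnet on the set of disagreements. Its two-point function is nonnegative. Hence $Z^2\Sigma$ is the Laplace transform of a positive measure, and this persists in infinite volume. So either $\Sigma$ vanishes identically, or $\ln\Sigma+2\ln Z$ is convex.

The Hessian of $\ln Z$ is $(\Sigma_u(e,e'))_{e,e'\in D}$. By Eq.~(\ref{eq:dss}) and (I2), its norm is at most $\mu=C\delta^2\ell^2$ for all data. Also $\Sigma\le\bar\Sigma:=C\ell^{2-d}$ for all data. Thus, for every $z\in\R^D$,
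\[
\ln\bar\Sigma\ge\ln\Sigma(Y+z)\ge\ln\Sigma(Y)+z\cdot\nabla\ln\Sigma(Y)-\mu|z|^2 .
\]
Optimizing over $z$ gives $|\nabla\ln\Sigma|^2\le4\mu\ln(\bar\Sigma/\Sigma)$. Since $4s^2\ln(1/s)\le1$ on $(0,1]$,
\begin{equation}\label{eq:grad}
\sum_{e\in D}\Bigl(\frac{\partial\Sigma}{\partial Y_e}\Bigr)^2\le\mu\,\bar\Sigma^2 .
\end{equation}

\paragraph{Switching off the measurement.}
Integrate Eq.~(\ref{eq:riccati}) from $v'$ to $v$. By Eq.~(\ref{eq:grad}), the martingale has variance at most $K\ell^{-2}\mu\bar\Sigma^2\le C\delta^2\ell^{4-2d}$. The drift is at most
\[
K\ell^{-2}\cdot C\ell^{2-d}\sum_{e\in D}[x-e]^{2-d}\le C\delta^2\ell^{2-d}.
\]
Therefore
\begin{equation}\label{eq:puncture}
\E\bigl|\Sigma_v(x,y)-\Sigma_{v'}(x,y)\bigr|^2\le C\delta^2\ell^{4-2d}.
\end{equation}

\paragraph{The unmeasured cube.}
Let $\tau$ be the spins outside $\ell q^*$, and put $H_x=\E[\sigma_x\mid\tau]$. Both $\sigma_y$ and $\cF_{v'}$ are determined by $\tau$ and the noise, so $\Sigma_{v'}(x,y)=\Sigma_{v'}(H_x,y)$.

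Fix $\tau$. Apply the variational formula for relative entropy to the function $\sum_ea_e\nabla_e\sigma$, where $a_e=\beta\nabla_eH$ on the edges inside $\ell q$ and $a_e=0$ elsewhere. By (I3), the conditional law of $\sigma_{\ell q}$ has relative entropy at least $\frac\beta2\sum_{e\subset\ell q}(\nabla_eH)^2$ with respect to its unconditional law. Averaging over $\tau$ and using Theorem~\ref{th:bound}, we find, for large $\ell$,
\[
\E\sum_{e\subset\ell q}(\nabla_eH)^2\le\frac2\beta\,I[\sigma_{\ell q};\tau]\le C .
\]

The matrix $\Sigma_{v'}$ on $\ell Q'$ has norm at most $C\ell^2$. By Cauchy--Schwarz, every bounded real $F$ satisfies $\sum_{y\in\ell Q'}\Sigma_{v'}(F,y)^2\le C\ell^2\langle F^2\rangle_{v'}$. Taking $F=\nabla_eH$ and summing over $e$ gives
\[
\E\sum_{e\subset\ell q}\sum_{y\in\ell Q'}\bigl(\nabla_e\Sigma_{v'}(\cdot,y)\bigr)^2\le C\ell^2 .
\]
The discrete Poincar\'e inequality on a cell has constant $C\epsilon^2\ell^2$. It follows that
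\[
\E\bigl\|(1-P_\epsilon)T_{v'}^{q,Q'}\bigr\|^2_{\rm HS}\le C\epsilon^2 .
\]
Combine this with Eq.~(\ref{eq:puncture}) and sum over the cubes $q$. For large $\ell$,
\[
\E\bigl\|(1-P_\epsilon)T_v^{Q,Q'}\bigr\|_{\rm HS}^2\le C\delta^2+C\epsilon^2\delta^{-d}.
\]
Letting $\epsilon\to0$ and then $\delta\to0$ proves the first assertion of the lemma.

For the second, divide $\Lambda$ into dyadic cubes of side $\rho\ge\epsilon$. The part of $T_v^{\Lambda,\Lambda}$ coming from equal or touching cubes has row and column sums at most $C\rho^2$, by (I2), with $C$ depending only on $d$. This bounds its norm. The remaining blocks are finite in number, and the first assertion applies to each. Let $\rho\to0$. \qed

\section{Identification of the limiting field}\label{app:field}

We prove Proposition~\ref{prop:homog}(a), using only Step~1 of its proof. At $\beta_c$ and for large $d$, the lace expansion gives more \cite{Sakai}. The short argument below covers all the cases we need.

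Take $V=K\mathbf 1_\Lambda$ and nonnegative test functions $f,f'$. If $\Lambda$ is large enough, Lemma~\ref{lem:screen} applies to all the relevant lattice points, with $t=K/(4d\ell^2)$ and $r=|x-y|$. By Step~1,
\[
0\le g_V(f,f')\le C\iint f(x)f'(y)\,|x-y|^{2-d}e^{-c\sqrt K|x-y|}\,dx\,dy .
\]
Let $\Lambda$ increase to $\R^d$. By martingale convergence, the same bound holds for the constant strength $V=K$. So $g_K$ is a translation-invariant kernel with
\begin{equation}\label{eq:gK}
0\le g_K(x)\le C|x|^{2-d}e^{-c\sqrt K|x|}.
\end{equation}

Since $d>4$, we have $g\in L^1+L^2$. Its Fourier transform $\hat g\ge0$ is thus a function, and Gaussian conditioning gives $\hat g_K=\hat g/(1+K\hat g)$. Both kernels have the symmetry of the cube. Expanding the cosine and using Eq.~(\ref{eq:gK}), we get, for almost every $p$,
\[
\frac K{1+K\hat g(p)}=K-K^2\int\cos(p\cdot x)\,g_K(x)\,dx=b_K+\Theta_K|p|^2+O\bigl(|p|^4/K\bigr),
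\]
with $b_K\ge0$ and $0\le\Theta_K\le C$. As $K\to\infty$ through the integers, the left side tends to $1/\hat g(p)$. This is finite on a set of positive measure, because $g\ne0$. So $b_K$ is bounded, and passing to a subsequence gives
\[
1/\hat g(p)=b+\Theta|p|^2\quad\text{almost everywhere}.
\]
We have $\Theta>0$, since $\hat g$ is finite almost everywhere and $g$ is not a multiple of a delta function.

It remains to show that $b/\Theta=m^2$. If $\ell^2(\beta_c-\beta_\ell)$ has a positive limit, (I2) gives uniform exponential tails, and
\[
\frac{\xi^2}{\ell^2}\to\frac{\int|x|^2g}{2d\int g}=\frac\Theta b .
\]
If the limit is zero, then (I2) gives both $m=0$ and $g\ge c|x|^{2-d}$. The latter forces $b=0$. \qed

\end{document}
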